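# Adaptive detection of mean changes under finitely dependent noise of bounded Fisher information is possible only in dimension one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests for a constant mean of a random field observed at $N$ points of a $d$-dimensional grid, against changes of order $N^{-1/2}$. The noise is stationary and $M$-dependent, and its Fisher information matrices for location are uniformly bounded. For $d=1$, the best power available under a known noise law can be attained without knowing the law, even if $o(N)$ observations are discarded. Our main result is that both statements fail for every $d\ge2$, by an arbitrarily large factor. We construct a family of 1-dependent fields in which knowledge of the law yields almost the power available in standard Gaussian white noise. Yet any given sequence of tests is almost blind under almost every member of the family. In the plane, these fields can be chosen uncorrelated, with finite moments of any prescribed order. For any prescribed $\delta>0$, they can also be chosen so that discarding $N^{\delta}$ evenly spread pixels makes all tests almost blind, even if the law is known.

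## 1. Introduction

A change in the level of an image can take any shape, and the noise that covers it is usually neither independent nor of known distribution. The standard description is the signal-plus-noise model
$$X_x=c+\mu_n(x)+Y_x,\qquad x\in\{1,\dots,n\}^d,\tag{1}$$
with a stationary field $(Y_x)$, and the question is whether $\mu_n$ vanishes. Görz and Fried (2025), building on Schmidt (2024), test this by comparing block means. They propose two devices for unknown dependence. One de-correlates the data with estimated autocovariances. The other, their cut-off method for $M$-dependent noise, deletes thin rows and columns so that the remaining subblocks are independent. Since the deleted fraction tends to zero, they expect little loss. This raises two questions about all conceivable tests. Does a vanishing fraction of the pixels carry a vanishing fraction of the information? And can a procedure that learns the noise from the image match one that knows it?

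For independent data, the second question is the adaptation problem of Stein (1956). Beran (1974) and Stone (1975) answer it positively for shift models with finite Fisher information, and Bickel (1982) gives a general theory. Kreiss (1987) and Drost, Klaassen and Werker (1997) treat time series, and Robinson (2010) treats spatial autoregressions. These extensions assume a parametric dependence structure. Dehling et al. (2015) give robust change-point tests under nonparametric dependence, but do not aim at the power envelope. Radaelli et al. (2023) compute the Fisher information rate of processes of finite Markov order. On the negative side, Ritov and Bickel (1990) and Robins and Ritov (1997) show that information bounds can be unattainable in certain models for independent data with rough nuisance functions. We know of no earlier result showing that the dimension of the grid decides whether a shift in stationary noise can be detected adaptively.

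We prove that it does, within the class of $M$-dependent fields with bounded Fisher information. Both questions have a positive answer for $d=1$ and a negative answer for all $d\ge2$. The negative answer is the main contribution. It concerns noise laws that stay fixed as $n\to\infty$, so it differs from the familiar lack of uniformity of adaptive procedures. The fields are built for the purpose. They show what dependence, moment and information conditions alone cannot guarantee, and they say nothing against the two devices in Gaussian models.

Our construction borrows several ideas. That local observations of a lattice system can carry long-range information is known from Rebeschini and van Handel (2015) and Abbe et al. (2018). We destroy such information by inserting integer sources and sinks. This is the vortex mechanism of Kosterlitz and Thouless (1973), which Garban and Sepúlveda (2020) relate to a reconstruction problem. The second moment bound follows Ingster and Suslina (2003) and resembles the $L^2$ theory of multiplicative chaos (Kahane, 1985). Finally, as in Robins and Ritov (1997), an unknown function is evaluated at arguments that do not repeat. Here it acts as a one-time pad.

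Section 2 states the assumptions and the result for time series. Section 3 states and proves the main theorem. Section 4 proves the result for time series, with two details deferred to the appendix. Section 5 gives a summary.

## 2. Data situation and the benchmark for time series

Let $\Lambda=\{1,\dots,n\}^d$ and $N=n^d$. In model (1) we take $\mu_n(x)=N^{-1/2}\mu(x/n)$ on $\Lambda$, and we put $\mu_n=0$ elsewhere. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2([0,1]^d)$ and $d_{TV}$ for the total variation distance.

**Assumption 1.** The function $\mu:[0,1]^d\to\mathbb R$ is bounded and Riemann integrable, with $\int\mu=0$ and $\|\mu\|>0$.

After centering, this covers continuous trends and finitely many change regions whose boundaries have measure zero. It implies $|\mu_n|\to\|\mu\|$. Expectations under this alternative are denoted by $\mathrm E_\mu$, and those under the hypothesis $\mu_n=0$ by $\mathrm E_0$. A test $\varphi_n$ is a measurable function of the data with values in $[0,1]$. It *ignores* $S\subset\Lambda$ if it does not depend on $(X_x)_{x\in S}$. We fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

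**Assumption 2.** The real-valued field $Y=(Y_x)_{x\in\mathbb Z^d}$ has the following properties.

(a) It is strictly stationary and, for some $M$, its restrictions to sets at distance greater than $M$ in the maximum norm are independent.

(b) There is $\Gamma<\infty$ such that, for all finite $A\subset\mathbb Z^d$, $v\in\mathbb R^A$ and $g\in C_b^1(\mathbb R^A)$,
$$\big(\mathrm E\,\partial_vg(Y_A)\big)^2\le\Gamma\,|v|^2\operatorname{Var}g(Y_A).$$

Part (b) says that all Fisher information matrices for location have eigenvalues at most $\Gamma$. For i.i.d. noise it is the usual condition of finite Fisher information. Standard Gaussian white noise has $\Gamma=1$.

By the Riesz theorem there is a unique centered score $\ell_v=\ell_v(Y_A)$ with $\mathrm E\,\partial_vg=\mathrm E\,g\ell_v$ and $\mathrm E\ell_v^2\le\Gamma|v|^2$. Hence
$$\mathrm Eg(Y_A+v)-\mathrm Eg(Y_A)=\int_0^1\mathrm E\big[g(Y_A+tv)\,\ell_v\big]\,dt.\tag{2}$$
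Both sides integrate $g$ against finite signed measures, so (2) extends to bounded measurable $g$. In particular,
$$d_{TV}(Y_A+v,Y_A)\le\sqrt\Gamma\,|v|.\tag{3}$$

All central limit theorems below follow from Theorem 2.6 of Chen and Shao (2004). It states that a sum $\sum_x\eta_x$ of centered $m$-dependent variables on $\mathbb Z^d$ with variance one is within Kolmogorov distance $75(10m+1)^{2d}\sum_x\mathrm E|\eta_x|^3$ of $\mathcal N(0,1)$.

For $d=1$, let $I_n=\mathrm E\ell_v^2$ with $A=\{1,\dots,n\}$ and $v=(1,\dots,1)$.

**Theorem 1.** *Let $d=1$ and let Assumptions 1 and 2 be fulfilled. Then $J=\lim I_n/n$ exists in $(0,\Gamma]$, and the following holds.*

*(a) If $\limsup\mathrm E_0\varphi_n\le\alpha$, then $\limsup\mathrm E_\mu\varphi_n\le\Phi(\sqrt J\|\mu\|-z_\alpha)$.*

*(b) Let $S_n\subset\Lambda$ have $o(n)$ elements. There are tests that ignore $S_n$ and are constructed from $\alpha$, $\mu$ and $S_n$ alone such that, for every $c$ and every $Y$ satisfying Assumption 2,*
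$$\mathrm E_0\varphi_n\to\alpha,\qquad\mathrm E_\mu\varphi_n\to\Phi(\sqrt J\|\mu\|-z_\alpha).$$

Time series thus behave as the theory for independent data suggests. The proof is given in Section 4.

## 3. Failure of adaptation for random fields

Call $S\subset\Lambda$ *$\delta$-dense* if it meets every two-dimensional axis-parallel square of $\lceil n^{1-\delta}\rceil\times\lceil n^{1-\delta}\rceil$ sites in $\Lambda$. In the plane, a regular subgrid with at most $N^\delta$ points is $\delta$-dense. For every $d\geq2$ there are $\delta$-dense sets with $o(N)$ points.

**Theorem 2.** *Let $d\ge2$ and $\varepsilon,\delta\in(0,1)$. There is a family of fields $Y^\gamma$, indexed by the points $\gamma$ of a probability space, that satisfy Assumption 2 with $M=1$ and $\Gamma=1+\varepsilon$. It has the following properties for every $\mu$ satisfying Assumption 1.*

*(a) (Known law.) For every $\gamma$ there are tests such that, for every $c$,*
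$$\mathrm E^\gamma_0\varphi_n\to\alpha,\qquad\lim\mathrm E^\gamma_\mu\varphi_n\ge\Phi\big((1-\varepsilon)\|\mu\|-z_\alpha\big).$$

*(b) (Known law, missing pixels.) Let $c=0$. For every $\gamma$ and all tests $\varphi_n$ that ignore a $\delta$-dense set $S_n$,*
$$\limsup_{n\to\infty}\big|\mathrm E^\gamma_\mu\varphi_n-\mathrm E^\gamma_0\varphi_n\big|\le\varepsilon\|\mu\|.\tag{4}$$

*(c) (Unknown law, all pixels.) Let $c=0$. Every sequence of tests satisfies (4) for almost every $\gamma$.*

*If $d=2$ and $q<\infty$ is given, the fields can be chosen centered and uncorrelated, with $\sup_\gamma\mathrm E|Y^\gamma_0|^q<\infty$.*

For example, take $\varepsilon$ small and $\|\mu\|=\varepsilon^{-1/2}$. The power in (a) is then close to one. In (b) and (c), the power asymptotically exceeds the size by at most $\sqrt\varepsilon$, although the tests may use $c$, $\mu$ and the description of the whole family.

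Call a sequence $(\varphi_n)$ *adaptive* for $\mu$ if two conditions hold under every $Y$ satisfying Assumption 2. First, $\limsup\mathrm E_0\varphi_n\le\alpha$. Second, $\liminf(\mathrm E_\mu\varphi_n-\mathrm E_\mu\varphi_n')\ge0$ for all tests $\varphi'_n$ with $\limsup\mathrm E_0\varphi'_n\le\alpha$ under this $Y$.

**Corollary 3.** *For every $\mu$ satisfying Assumption 1, an adaptive sequence exists if and only if $d=1$.*

*Proof.* For $d=1$ use Theorem 1. For $d\ge2$ use Theorem 2 (a) and (c) with $\varepsilon$ so small that $\alpha+\varepsilon\|\mu\|<\Phi((1-\varepsilon)\|\mu\|-z_\alpha)$. ∎

**Remark 4.** The cut-off method uses subblocks of side $n^a$ for some $a<1$. The deleted rows and columns form a $\delta$-dense set for $\delta<1-a$ and large $n$. Part (b) therefore applies to every statistic computed from the retained pixels.

### 3.1. Notation and construction

Decreasing $\delta$ only strengthens the theorem. We may therefore assume that $\delta\le1/3$ and that some $\kappa>0$ satisfies
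$$(2-3\delta)(2+1/\kappa)>2d.\tag{5}$$
For $d\ge3$ take $\kappa=1/(2d)$. For $d=2$ take $q\ge2$, put $\kappa=3q+1$ and choose $\delta$ small.

Next, let $k$ be large, depending only on $d,\varepsilon,\delta$, and put
$$\sigma=k^2,\qquad\lambda=k^3,\qquad L=k^4,\qquad v=\lambda\mu_n.$$
In this section, constants $C$ depend only on $d$, and constants $C_\delta$ only on $d$ and $\delta$.

Let $\nabla_jf(x)=f(x)-f(x-e_j)$, and let $j'$ be the cyclic successor of $j\in\{1,\dots,d\}$. For $F=(F_1,F_2):\mathbb Z^d\to\mathbb R^2$ and $\psi:\mathbb Z^d\to\mathbb R$, define
$$\operatorname{div}_jF=\nabla_jF_1+\nabla_{j'}F_2,\qquad\operatorname{rot}_j\psi=(\nabla_{j'}\psi,-\nabla_j\psi).$$
Then $\operatorname{div}_jF=0$ if and only if $F=\operatorname{rot}_j\psi$ for some $\psi$. The potential $\psi$ is found by summing along paths in each $(j,j')$-plane.

Attach the following variables to every site $x$, all of them independent:

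- $R_x$ with density $f_L(r)=L^{-1}\cos^2(\pi r/(2L))$ on $[-L,L]$, whose Fisher information is $\pi^2/L^2$;
- $\xi_x\sim\mathcal N(0,\lambda^2)$;
- $\zeta^j_x\sim\mathcal N(0,\sigma^2\mathrm{Id}_2)$ and $\theta^j_x$ uniform on $[0,1)$, for $j=1,\dots,d$;
- a fair sign $s_x$, and a label $m_x\in\{1,2,\dots\}$ with probabilities $p_m\propto m^{-1-\kappa}$.

With $[t]=\lfloor t+1/2\rfloor$ applied to both components, define the integer fields
$$A^j=\big[(R-\xi,0)-\zeta^j-\operatorname{rot}_j\theta^j\big],\qquad K^j=\operatorname{div}_jA^j,\qquad K=(K^1,\dots,K^d).\tag{6}$$

A *key* is an array $\gamma=(\gamma_{m,j})_{m\ge1,\,j\le d}$ with $\gamma_{m,j}\in\{-m,\dots,m\}$. The keys carry the product of the uniform distributions. Given a key, we encipher $K$ as follows. If $|K^j_x|\le m_x$, let $W^j_x$ be the element of $\{-m_x,\dots,m_x\}$ congruent to $K^j_x+\gamma_{m_x,j}$ modulo $2m_x+1$. Otherwise let $W^j_x=K^j_x$. For fixed $\gamma$ and $m_x$, the map $K_x\mapsto W_x$ is a bijection.

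Finally, fix an injection $\iota:\mathbb Z^{d+1}\to\{1,2,\dots\}$ with $\iota(y)\le(2|y|_\infty+1)^{d+1}$, and set
$$Y^\gamma_x=\lambda^{-1}\big(R_x+4L\,s_x\,\iota(m_x,W_x)\big).\tag{7}$$

**Lemma 5.** *The field $Y^\gamma$ satisfies Assumption 2 with $M=1$ and $\Gamma=1+\pi^2/k^2$. For $d=2$ it is centered and uncorrelated, and $\sup_\gamma\mathrm E|Y_0^\gamma|^q<\infty$.*

*Proof.* The value $Y^\gamma_x$ is a fixed function of the variables attached to $x-\{0,1\}^d$. This gives stationarity and 1-dependence.

Let $u$ have finite support. Adding $t\lambda u$ to both $R$ and $\xi$ leaves $K$ unchanged and turns $Y^\gamma$ into $Y^\gamma+tu$. Differentiating the density of $(R,\xi)$ at $t=0$ gives
$$\mathrm E\,\partial_ug(Y^\gamma)=\mathrm E\Big[g(Y^\gamma)\sum_xu_x\Big(\frac{\xi_x}{\lambda}-\lambda\frac{f_L'}{f_L}(R_x)\Big)\Big].$$
The sum is centered with variance $(1+\pi^2\lambda^2/L^2)|u|^2$. The Cauchy–Schwarz inequality yields Assumption 2 (b).

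For $d=2$ we have $\iota(m_x,W_x)\le C(m_x+|K_x|)^3$. Here $K_x$ has Gaussian tails and $\mathrm Em_x^{3q}<\infty$, which gives the moment bound. The field is centered and uncorrelated because the $R_x$ are i.i.d. and centered, and the signs are independent of all other variables. ∎

### 3.2. Motivation

Let $\rho^j\in[-1/2,1/2)^2$ be the rounding error in (6), that is, the argument of the bracket minus $A^j$. Taking the divergence removes $\theta^j$ and gives
$$\nabla_j(R+v)-K^j=\nabla_j(\xi+v)+\operatorname{div}_j(\zeta^j+\rho^j).\tag{8}$$
An observer who knows the key can compute the left side from the image. Since $\sigma\ll\lambda\ll L$, this essentially replaces the large noise $R$ by the much smaller noise $\xi$.

The gain rests on exact cancellation when (8) is summed over the image. If the integer $K^j_x$ is unavailable, a unit source can be placed at $x$ unnoticed, provided that $\zeta^j$ absorbs the resulting flow. In a plane this costs about $\sigma^{-2}\log n$ in log-likelihood. The freedom to choose among $n^\delta$ sites gains $\delta\log n$. For large $\sigma$, randomly placed sources and sinks can therefore imitate the change. The same happens when the key is unknown, because $K_x$ is then unavailable wherever the label $m_x$ occurs only once. The next three subsections make this precise.

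### 3.3. Proof of Theorem 2 (a)

Choose a level at which the quantile of $Y_0^\gamma$ is unique. The corresponding sample quantile of $X$, minus this quantile, is an estimator $\hat c$. It is consistent for $c$ under both hypotheses, since $\max|\mu_n|\to0$. Now
$$\lambda(X_x-\hat c)=\big(R_x+v_x+\lambda(c-\hat c)\big)+4Ls_x\iota(m_x,W_x).$$
With probability tending to one, the first term lies in $(-2L,2L)$ for all $x\in\Lambda$. Rounding to multiples of $4L$ then recovers this term together with $(m_x,W_x)$, and the key gives $K_x$. Thus we may use the left side $D^j$ of (8) at interior sites.

Let $g\in C_c^\infty((0,1)^d)$ with $\int g=0$ and $\|g\|=1$. By the theorem of Bogovskiĭ (1979), there is $\Psi\in C_c^\infty((0,1)^d;\mathbb R^d)$ with $\sum_j\partial_j\Psi_j=g$ and $\|\nabla\Psi\|\le C$, where $C$ does not depend on $g$; see Galdi (2011, Section III.3). Put
$$T_n=-nN^{-1/2}\sum_j\sum_x\Psi_j(x/n)D^j_x,\qquad\Psi_{ji}(x)=n\Big(\Psi_j\big(\tfrac{x+e_i}n\big)-\Psi_j\big(\tfrac xn\big)\Big).$$
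Summation by parts in (8) gives
$$T_n=N^{-1/2}\sum_x\sum_j\Psi_{jj}(x)(\xi_x+v_x)+N^{-1/2}\sum_x\sum_j\big(\Psi_{jj}(x),\Psi_{jj'}(x)\big)\cdot(\zeta^j_x+\rho^j_x).$$
Here $\Psi_{ji}(x)=\partial_i\Psi_j(x/n)+O(1/n)$. The random variables involved form a stationary 1-dependent field with all moments. They are centered, since each component of $\rho^j_x$ is uniform.

The standard deviation of the first sum tends to $\lambda$, and that of the second is eventually at most $C\sigma$. Hence $T_n$ converges in distribution to $\mathcal N(0,\varsigma^2)$ under the hypothesis and to $\mathcal N(\lambda\int g\mu,\varsigma^2)$ under the alternative, where $|\varsigma-\lambda|\le C\sigma$.

The test that rejects for $T_n>\varsigma z_\alpha$ has limiting size $\alpha$ and limiting power $\Phi(\lambda\varsigma^{-1}\int g\mu-z_\alpha)$. We have $\lambda/\varsigma\ge(1+C/k)^{-1}$, and $g$ can be taken arbitrarily close to $\mu/\|\mu\|$. This proves (a) for large $k$. ∎

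### 3.4. Proof of Theorem 2 (b)

The main step splits the change into a part that is nearly invisible in $\zeta^j$ and a part with integer sources in $S$.

**Lemma 6.** *Let $\sigma\ge\sigma_0(\delta)$, let $S$ be $\delta$-dense and fix $j$. For large $n$ there is a random, finitely supported $w:\mathbb Z^d\to\mathbb R^2$, independent of the variables in Section 3.1, with the following properties.*

*(i) There is $Z:\mathbb Z^d\to\mathbb Z^2$ with $\operatorname{div}_j\big((v,0)-w\big)=\operatorname{div}_jZ$, and this function vanishes outside $S$.*

*(ii) $d_{TV}(\zeta^j+w,\zeta^j)\le C_\delta\lambda\sigma^{-2}\|\mu\|+o(1)$, uniformly in $S$.*

*Proof.* All squares below lie in $(j,j')$-planes. We write $u_Q$ for the uniform probability mass function on $Q$.

*Step 1: blocks.* Let $l=2^r$ be the smallest power of two that is at least $n^{1-\delta/2}$. Let $l2^{-r_0}$ be the smallest power of two that is at least $n^{1-\delta}$. Then $r4^{-r_0}\to0$, and $r\le3r_0/\delta$ for large $n$.

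Tile every plane section of $\Lambda$ by $l\times l$ blocks, omitting incomplete ones. For each pair $P=(B,B')$ of blocks with $B'=B+le_j$, let $t_P$ be the tent function supported on $B\cup B'$ with $\nabla_jt_P=u_B-u_{B'}$. Put
$$\tau_P=(t_P,0),\qquad a_P=l\,v(x_B),$$
where $x_B$ is the first corner of $B$. We have $0\le t_P\le1/l$, and $\sum_Pt_P=1/l$ at distance more than $2l$ from the boundary of $\Lambda$. Since $l=o(n)$ and $\mu$ is bounded and Riemann integrable, the function $\tilde v=\sum_Pa_Pt_P$ and its coefficients satisfy
$$|v-\tilde v|\to0,\qquad\sum_Pa_P^2\to\lambda^2\|\mu\|^2,\qquad\max_P|a_P|\to0.\tag{9}$$

*Step 2: flows from a point.* Let $f$ have sum zero on a square $Q$ of side $l_Q$, and let $\bar f$ be its average along direction $j$ within $Q$. Take cumulative sums of $f-\bar f$ in direction $j$ and of $\bar f$ in direction $j'$. They form a field $F_Qf$ that is linear in $f$, is supported on $Q$, has divergence $f$ and is bounded by $Cl_Q\max|f|$.

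For $x\in B$, let $B=Q_0\supset Q_1\supset\dots\supset Q_r=\{x\}$ be the dyadic squares containing $x$. Define
$$\omega^x_i=F_{Q_i}(u_{Q_{i+1}}-u_{Q_i}),\qquad\omega^x=\sum_{i=0}^{r-1}\omega^x_i.$$
Then $\operatorname{div}_j\omega^x=1_{\{x\}}-u_B$, and $\omega^x_i$ is bounded by $C2^i/l$.

For $x,x'\in B$, let $H(x,x')$ be the depth of their smallest common dyadic square. The inner product $\langle\omega_i^x,\omega_{i'}^{x'}\rangle$ is at most $C2^{-|i-i'|}$ in modulus, and it vanishes unless $\min(i,i')\le H(x,x')$. Summing over the levels, and treating $\tau_P$ like a term of level zero, we get
$$|\langle\omega^x,\omega^{x'}\rangle|\le C\big(1+H(x,x')\big),\qquad|\langle\tau_P,\omega^x\rangle|\le C,\qquad|\tau_P|^2\le2.\tag{10}$$

Each of the $4^{r_0}$ dyadic squares of depth $r_0$ in $B$ meets $S$. Select one point of $S$ in each, and let $x$ be uniform on the selected points. For $i<r_0$, the square $Q_{i+1}$ is a uniformly chosen quarter of $Q_i$, so $\mathrm E\omega^x_i=0$ by linearity. The remainders $\sum_{i\ge r_0}\omega^x_i$ have squared norm at most $Cr$, and their supports are disjoint for distinct selected points. With an independent copy $x'$ of $x$, we conclude that
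$$|\mathrm E\omega^x|^2\le Cr4^{-r_0},\qquad\mathrm P\big(H(x,x')\ge i\big)=4^{-\min(i,r_0)}\le4^{-\delta i/3}\quad(0\le i\le r).\tag{11}$$

*Step 3: definition of $w$.* Independently for each $P=(B,B')$, draw points $x\in B$ and $y\in B'$ as in Step 2, and a Bernoulli variable $b_P$ with mean $|a_P|$. These three draws are also independent. Set
$$w_P=a_P\tau_P-\operatorname{sign}(a_P)\,b_P\,(\tau_P+\omega^x-\omega^y),\qquad w=(v-\tilde v,0)+\sum_Pw_P.$$
Then $(v,0)-w=\sum_P(a_P\tau_P-w_P)$. The summand belonging to $P$ has divergence $\pm b_P(1_{\{x\}}-1_{\{y\}})$. This is supported on $S$, and it is the divergence of an integer flow along a path joining $x$ and $y$ in their plane. Thus (i) holds.

*Step 4: second moment.* Let $w_P'$ be an independent copy of $w_P$, built from $x',y',b_P'$, and put $V_P=\sigma^{-2}\langle w_P,w_P'\rangle$. Since $\mathrm Ew_P=-a_P\mathrm E(\omega^x-\omega^y)$, the first bound in (11) gives $\mathrm EV_P\le Ca_P^2r4^{-r_0}$. The flows $\omega$ in $B$ and in $B'$ have disjoint supports, so (10) gives
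$$|V_P|\le C\sigma^{-2}(|a_P|+b_P)(|a_P|+b'_P)\big(1+H(x,x')+H(y,y')\big).$$
The three random factors are independent. The first two are at most $2$ and have second moment at most $4|a_P|$. The third has an exponential tail by (11). For $\sigma\ge\sigma_0(\delta)$, the inequality $e^t\le1+t+t^2e^{|t|}$ therefore yields
$$\mathrm Ee^{V_P}\le1+a_P^2\big(Cr4^{-r_0}+C_\delta\sigma^{-4}\big).$$

Divide the pairs into two classes by the parity of the position of $B$ in direction $j$. Within one class the $w_P$ are independent and have disjoint supports. Let $w^*$ be their sum and $w^{**}$ an independent copy of it. Direct Gaussian integration shows that the $\chi^2$-divergence of $\zeta^j+w^*$ from $\zeta^j$ satisfies
$$1+\chi^2=\mathrm E\exp\big(\sigma^{-2}\langle w^*,w^{**}\rangle\big)=\prod_P\mathrm Ee^{V_P}\le e^{\eta},\qquad\eta=C_\delta\lambda^2\sigma^{-4}\|\mu\|^2+o(1),$$
where the product runs over the class and we used (9). Consequently,
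$$d_{TV}(\zeta^j+w^*,\zeta^j)\le\min\big\{1,\tfrac12\sqrt{e^\eta-1}\big\}\le\sqrt\eta.$$
The deterministic part of $w$ contributes at most $|v-\tilde v|/\sigma\to0$. Adding the three independent parts of $w$ one at a time, the triangle inequality gives (ii). ∎

**Proposition 7.** *For large $k$, uniformly over $\delta$-dense sets $S$,*
$$d_{TV}\Big(\big((R+v)_\Lambda,K_{\Lambda\setminus S}\big),\ \big(R_\Lambda,K_{\Lambda\setminus S}\big)\Big)\le\varepsilon\|\mu\|+o(1).$$

*Proof.* Take $w^j,Z^j$ from Lemma 6, independently for $j=1,\dots,d$. By (i) there are potentials $\psi^j$ with
$$(v,0)-w^j-Z^j=\operatorname{rot}_j\psi^j.$$
Let $\tilde\theta^j=\theta^j+\psi^j-\lfloor\theta^j+\psi^j\rfloor$. Given $(R,\xi,\zeta,w,\psi)$, these variables are again i.i.d. uniform.

Evaluate (6) at $(R+v,\xi,\zeta+w,\tilde\theta)$ instead of $(R,\xi,\zeta,\theta)$. The argument of the bracket increases by the integer field $Z^j+\operatorname{rot}_j\lfloor\theta^j+\psi^j\rfloor$, and so does $A^j$. Hence $K^j$ increases by $\operatorname{div}_jZ^j$, which is zero outside $S$.

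The two vectors in the proposition are therefore the images of $(R+v,\xi,\zeta+w,\tilde\theta)$ and $(R,\xi,\zeta,\theta)$ under the same map. Both inputs have independent components. By (3) applied to $R$, and by Lemma 6 (ii), their distance is at most
$$\frac{\pi|v|}L+d\,C_\delta\frac{\lambda\|\mu\|}{\sigma^2}+o(1)=\frac{\pi+d\,C_\delta}k\,\|\mu\|+o(1).\qquad∎$$

By (7), the data outside $S$ are the same function, under both hypotheses, of the respective vector in Proposition 7 and of the independent labels and signs. This proves part (b). ∎

### 3.5. Proof of Theorem 2 (c)

Call a label *rare* if it exceeds $m^*=n^{(2-3\delta)/\kappa}$, and let $S$ be the set of sites in $\Lambda$ with a rare label. Three events have probability tending to one. None of them depends on $\gamma$ or $\mu$.

1. The set $S$ is $\delta$-dense. Indeed, each site belongs to $S$ independently with probability of order $n^{-2+3\delta}$. Each of the $O(N)$ relevant squares is thus missed with probability at most $\exp(-c_1n^\delta)$, for some $c_1>0$.
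2. No rare label occurs twice in $\Lambda$. The probability of a repetition is at most
$$\Delta_n=N^2\sum_{m>m^*}p_m^2=O\big(n^{2d-(2-3\delta)(2+1/\kappa)}\big),$$
and the exponent is negative by (5).
3. We have $|K^j_x|\le m^*$ for all $j$ and all $x\in\Lambda$, because $K_x$ has Gaussian tails.

Put $G_n(\gamma)=\mathrm E^\gamma_\mu\varphi_n-\mathrm E^\gamma_0\varphi_n$. Let $\bar G_n(\gamma)$ be its average over the key entries with $m>m^*$, the other entries being fixed.

Condition on all variables of Section 3.1 and suppose that events 2 and 3 occur. Under this averaging, the $W_x$, $x\in S$, are then independent and uniform on $\{-m_x,\dots,m_x\}^d$. Up to an error $o(1)$ in total variation, we may thus replace them by fresh uniform variables. Given the labels, the modified data are the same randomized function, under both hypotheses, of the respective vector in Proposition 7. The labels are independent of $(R,K)$. Event 1 and Proposition 7 now give
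$$\sup_\gamma|\bar G_n(\gamma)|\le\varepsilon\|\mu\|+o(1).\tag{12}$$

It remains to remove the average. Changing $(\gamma_{m,j})_{j\le d}$ for one $m$ affects the data only if this label occurs in $\Lambda$. It therefore changes $G_n$ by at most $2Np_m$.

McDiarmid's (1989) inequality states that a function of independent variables with bounded differences $c_m$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_m^2)$. It applies to our countably many variables, since $\sum p_m<\infty$ makes $G_n$ a uniform limit of functions of finitely many entries. For every $t>0$ we obtain
$$\mathrm P\big(|G_n(\gamma)-\bar G_n(\gamma)|>t\big)\le2\exp\big(-t^2/(2\Delta_n)\big).$$
This is summable in $n$. By the Borel–Cantelli lemma, $G_n-\bar G_n\to0$ for almost every $\gamma$, and (12) gives (4). Together with Lemma 5, this completes the proof of Theorem 2. ∎

## 4. Time series: proof of Theorem 1

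The proof uses superadditivity of Fisher information (cf. Carlen, 1991), a trigonometric score estimate in the spirit of Beran (1974), and the optimal weighting of moment conditions from Hansen (1982). The dimension enters through the next lemma. A series can be cut by deleting $M$ observations, and a bounded number of observations can be simulated from their neighbors.

**Lemma 8.** *Let $d=1$ and let Assumption 2 be fulfilled. For every finite interval $G$ and $\eta>0$, there are a finite interval $G'\supset G$ and a Markov kernel $\mathsf K$ with the following properties. The kernel redraws the coordinates in $G$ using only those in $G'\setminus G$. For all finite $A\supset G'$ and $v\in\mathbb R^A$, the law $P_v$ of $Y_A+v$ satisfies*
$$d_{TV}(P_v,P_v\mathsf K)\le\eta+2\sqrt\Gamma\,|v_{G'}|.$$

The proof is given in the appendix.

### 4.1. The information rate

Let $\ell^{(n)}$ be the score of $(Y_1,\dots,Y_n)$ in direction $(1,\dots,1)$. Take $\lfloor n/(l+M)\rfloor$ blocks of length $l$, separated by gaps of length $M$. By the defining property of scores, the conditional expectation of $\ell^{(n)}$ given these blocks is the sum $\ell^{(n,l)}$ of their i.i.d. scores. Hence
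$$0\le\mathrm E\big(\ell^{(n)}-\ell^{(n,l)}\big)^2=I_n-\lfloor n/(l+M)\rfloor I_l.\tag{13}$$
It follows that $I_n/n\to J=\sup_lI_l/(l+M)\le\Gamma$. Moreover $J>0$, because $I_1=0$ would make the law of $Y_1$ translation invariant by (2). Letting first $n\to\infty$ and then $l\to\infty$ in (13) shows that
$$n^{-1/2}\ell^{(n)}\xrightarrow{\mathcal D}\mathcal N(0,J).\tag{14}$$

### 4.2. The upper bound

We may take $c=0$. By (3) and approximation in $L^2$, it suffices to treat step functions $\mu$. Delete $M$ consecutive sites at each jump and redraw them by Lemma 8. This turns $\varphi_n$ into a test $\tilde\varphi_n$ based on the remaining segments. Size and power change by at most $\eta$ per jump, plus $o(1)$, and $\eta$ is arbitrary.

The segments are independent, and $\mu_n$ is constant on each. By (14), their joint score $\ell$ in direction $\mu_n$ converges in distribution to $\mathcal N(0,J\|\mu\|^2)$. Its second moments are bounded, so it can be coupled to a variable with this law with $L^1$-error $o(1)$.

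If $Z$ is standard normal and $0\le\varphi\le1$, then $\mathrm E\varphi Z\le\Phi'(\Phi^{-1}(\mathrm E\varphi))$ by the Neyman–Pearson argument. By (2), the functions $\pi_n(t)=\mathrm E\tilde\varphi_n(Y+t\mu_n)$ are therefore uniformly Lipschitz and satisfy
$$\pi_n'(t)\le\sqrt J\|\mu\|\,\Phi'\big(\Phi^{-1}(\pi_n(t))\big)+o(1)$$
for almost every $t$, with a uniform error term. Every uniform limit point $\pi$ thus has $(\Phi^{-1}\circ\pi)'\le\sqrt J\|\mu\|$ almost everywhere on $\{0<\pi<1\}$. This gives $\pi(1)\le\Phi(\Phi^{-1}(\pi(0))+\sqrt J\|\mu\|)$. Letting $\eta\to0$ proves (a).

### 4.3. A test attaining the bound

Let $g_1,g_2,\dots$ list all functions $\cos(u\cdot y)$ and $\sin(u\cdot y)$ with $u\in\bigcup_l\mathbb Q^l$. Allowing repetitions, we arrange that $g_i$ uses at most the first $i$ coordinates and has $|u|_1\le i$. Write $Dg$ for the sum of the partial derivatives of $g$. Put
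$$\eta_n=n^{-1/2}+\frac{\#S_n}n+\max_{1\le j\le\sqrt n}\frac1n\sum_{i\le n-j}\Big|\mu\big(\tfrac{i+j}n\big)-\mu\big(\tfrac in\big)\Big|,\qquad h=\max\{1,\lceil\log(1/\eta_n)\rceil\}.$$
Then $h\to\infty$, and $h^C\eta_n\to0$ for every $C$.

Let $\mathbf g=(g_1,\dots,g_h)^\top$ and $\mathbf g_i=\mathbf g(X_{i+1},\dots,X_{i+h})$. Let $\mathcal I$ be the set of $i$ with $\{i-2h,\dots,i+3h\}\subset\Lambda\setminus S_n$. Averaging over $i\in\mathcal I$, define

- $\bar{\mathbf g}$ as the average of $\mathbf g_i$;
- $\hat{\mathbf a}$ as the average of $D\mathbf g(X_{i+1},\dots,X_{i+h})$;
- $\hat\Sigma$ as the symmetrized average of $\sum_{|j|\le2h}(\mathbf g_i-\bar{\mathbf g})(\mathbf g_{i+j}-\bar{\mathbf g})^\top$.

Let $\mu_i^\circ$ be $\mu(i/n)$ minus its average over $\mathcal I$. We reject if $T_n>z_\alpha$, where
$$\hat\beta=(\hat\Sigma+h^{-1}\mathrm{Id})^{-1}\hat{\mathbf a},\qquad T_n=\frac{\sum_{i\in\mathcal I}\mu^\circ_i\,\hat\beta^\top\mathbf g_i}{\|\mu\|\,(n\,\hat{\mathbf a}^\top\hat\beta)^{1/2}},$$
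and $T_n=0$ if this is undefined. Part (b) follows from the next lemma, which is proved in the appendix.

**Lemma 9.** *Under the assumptions of Theorem 1 (b), $T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ under the hypothesis and $T_n\xrightarrow{\mathcal D}\mathcal N(\sqrt J\|\mu\|,1)$ under the alternative.*

## 5. Summary

For $M$-dependent time series with bounded Fisher information, neither an unknown noise law nor a vanishing fraction of missing data reduces the local power of the best test for a change in the mean. In every higher dimension, each of the two can remove almost all of that power. In the plane this happens even for uncorrelated 1-dependent noise with finite moments of a prescribed order. An efficiency theory for cut-off methods, or for any other procedure that does not know the noise law, therefore needs further assumptions on spatial noise.

Our examples have densities that vanish on intervals, and for $d\ge3$ they have heavy tails. We do not know whether adaptation becomes possible if the noise contains an independent Gaussian white component.

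## Appendix A. Detailed proofs

*Proof of Lemma 8.* For finitely supported shifts, (3) extends to the whole sequence $Y$, since the total variation distance is a supremum over cylinder sets. The law of $Y$ is thus the total variation limit of the laws obtained by adding small independent Gaussian noise on $G$. These laws are absolutely continuous with respect to the product of Lebesgue measure on $\mathbb R^G$ and the law of $Y_{\mathbb Z\setminus G}$. The same then holds for the law of $Y$. Hence $Y_G$ has a conditional density given $Y_{\mathbb Z\setminus G}$.

By martingale convergence, the conditional densities given $Y_{G'\setminus G}$ converge to it in $L^1$ as $G'\uparrow\mathbb Z$. Let $\mathsf K$ draw from such a conditional density, with $G'$ so large that $d_{TV}(P_0,P_0\mathsf K)\le\eta$ for all $A\supset G'$. The translated kernel $\mathsf K^v$ then satisfies $d_{TV}(P_v,P_v\mathsf K^v)\le\eta$.

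Let $Q_v$ be the marginal of $P_v$ on $G'$. Both kernels involve only $G'$, and we have $Q_v\mathsf K^v=Q_v$ and $Q_0\mathsf K=Q_0$. Therefore
$$d_{TV}(P_v\mathsf K^v,P_v\mathsf K)=d_{TV}(Q_v,Q_v\mathsf K)\le2\,d_{TV}(Q_v,Q_0)\le2\sqrt\Gamma\,|v_{G'}|.\qquad∎$$

*Proof of Lemma 9.* Absorb $c$ into $Y$, which does not change $J$. For $g$ in the span of the $g_i$, let $\operatorname{LV}(g)$ be the long-run variance of the sequence $g(Y_{i+1},Y_{i+2},\dots)$. We first show that
$$\sup_g\{2\,\mathrm EDg-\operatorname{LV}(g)\}=J.\tag{15}$$
Apply the Cauchy–Schwarz inequality to the score and a sum of $n$ translates of $g$. As $n\to\infty$, this gives $(\mathrm EDg)^2\le J\operatorname{LV}(g)$, so the supremum is at most $J$.

Conversely, suppose that $g$ uses $l$ coordinates. Splitting the translates into residue classes modulo $l+M$ gives $\operatorname{LV}(g)\le(l+M)\operatorname{Var}g$. The value of the criterion in (15) at $g/(l+M)$ is therefore at least
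$$\frac{2\,\mathrm Eg\ell^{(l)}-\operatorname{Var}g}{l+M}.$$
Trigonometric polynomials with rational frequencies are dense in $L^2$ of every probability measure on $\mathbb R^l$. This expression can thus be made arbitrarily close to $I_l/(l+M)$, which proves (15).

Let $\mathbf a=\mathrm ED\mathbf g(Y)$, let $\Sigma$ be the long-run covariance matrix of $\mathbf g(Y)$, and put $\beta=(\Sigma+h^{-1}\mathrm{Id})^{-1}\mathbf a$. By (15),
$$\mathbf a^\top\beta=\max_{b\in\mathbb R^h}\big\{2b^\top\mathbf a-b^\top\Sigma b-|b|^2/h\big\}\to J,\qquad|\beta|^2/h\le J-\mathbf a^\top\beta\to0.$$
Hence also $\beta^\top\Sigma\beta\to J$.

In the rest of the proof, $C$ is an absolute exponent. For $h\ge M$, lags beyond $2h$ do not contribute to $\Sigma$. The averaged quantities are bounded by $O(h^C)$ and, apart from the centering by $\bar{\mathbf g}$, are $O(h)$-dependent. They change by $O(h^Cn^{-1/2})$ when $X$ is replaced by $Y$. Chebyshev's inequality shows that $\hat{\mathbf a}-\mathbf a$ and $\hat\Sigma-\Sigma$ are $O_P(h^Cn^{-1/2})$ under both hypotheses. The same follows for $\hat\beta-\beta$, because $(\Sigma+h^{-1}\mathrm{Id})^{-1}$ has norm at most $h$.

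Since $\sum_{\mathcal I}\mu_i^\circ=0$, we also have $n^{-1/2}\sum_{\mathcal I}\mu^\circ_i\mathbf g_i=O_P(h^C)$. We may therefore replace $\hat\beta$ by $\beta$ and $\hat{\mathbf a}^\top\hat\beta$ by $J$ in $T_n$. Under the alternative, Taylor's formula and the definition of $\eta_n$ give
$$\frac1{\sqrt n}\sum_{\mathcal I}\mu^\circ_i\beta^\top\mathbf g_i(X)=\frac1{\sqrt n}\sum_{\mathcal I}\mu^\circ_i\beta^\top\mathbf g_i(Y)+\frac1n\sum_{\mathcal I}\mu^\circ_i\,\mu(i/n)\,\beta^\top D\mathbf g_i(Y)+O(h^C\eta_n).$$
Under the hypothesis only the first sum on the right is present.

That sum is centered. Since $\mathcal I$ omits only $O(hn\eta_n)$ indices, its variance is
$$\beta^\top\Sigma\beta\cdot\frac1n\sum_{\mathcal I}(\mu_i^\circ)^2+O(h^C\eta_n)\to J\|\mu\|^2.$$
It is asymptotically normal by the bound of Chen and Shao. The second sum has variance $O(h^C/n)$, and its mean tends to $J\|\mu\|^2$. Dividing by $\sqrt J\|\mu\|$ proves the lemma. ∎
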